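# A Short Error Analysis of the Improved Fast Gauss Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved fast Gauss transform of Yang, Duraiswami and Gumerov comes with an error bound that is independent of the dimension. That bound is known to be incorrect for the algorithm as published. In this paper we derive a corrected bound from a single one-line estimate, by treating a discarded cluster as an expansion with no terms. With one further step we prove the published bound itself, with its original constants, provided that the cluster radius is at most the cutoff radius and the cutoff is then enlarged by the cluster radius. No smaller enlargement works for all orders and all data. We include a short proof of the clustering guarantee, the operation count, and numerical examples.

## 1. Introduction

Many computations in statistics and physics require the discrete Gauss transform

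$$G(y)=\sum_{i=1}^N q_i\,e^{-\|y-x_i\|^2/h^2}\tag{1.1}$$

at $M$ targets $y\in\mathbb R^d$, given sources $x_i\in\mathbb R^d$, weights $q_i$ and a bandwidth $h>0$. Direct summation takes $MN$ kernel evaluations. The fast Gauss transform (FGT) of Greengard and Strain [4] is linear in $M+N$, but its expansions have $p^d$ terms at order $p$.

The improved fast Gauss transform (IFGT) of Yang, Duraiswami and Gumerov [12] groups the sources into clusters of radius $h\rho_x$ and expands each cluster in monomials of total degree less than $p$. It discards the clusters whose centers are farther than $h\rho_y$ from the target. The main analytical claim of [12], equation (3.14) there, is that the error satisfies

$$|E(y)|\le Q\left(\frac{(2\rho_x\rho_y)^p}{p!}+e^{-\rho_y^2}\right),\qquad Q=\sum_i|q_i|.\tag{1.2}$$

For that cutoff rule, (1.2) is false [8, 9], because a discarded source can be closer to the target than its center is. A proof must therefore change either the bound or the rule.

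In this paper we treat both options. Theorem 3.2 keeps the algorithm and corrects the bound. Its proof uses neither a Taylor remainder formula nor a separate far-field estimate. Theorem 3.4 keeps (1.2) exactly, assuming $\rho_x\le\rho_y$, and moves the cutoff to $h(\rho_x+\rho_y)$. We know of no earlier proof of this second statement.

The earlier arguments are already short, so the simplification is modest. The only result labeled a theorem in [12] is Gonzalez's guarantee for the clustering step [3]. We prove it in full, and more briefly than [12], but we do not claim to improve on its best textbook proofs.

Section 2 recalls the algorithm and the earlier analyses. Section 3 contains the proofs and the operation count. Section 4 gives examples, including those that explain the hypotheses, and section 5 concludes.

## 2. The IFGT and Earlier Analyses

**2.1. The Algorithm.** Fix an integer $p\ge1$ and numbers $\rho_x,\rho>0$. We write $\rho$ for the cutoff actually used, so that [12] has $\rho=\rho_y$. We use standard multi-index notation.

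*Step 1:* Take any source as the first center. Repeatedly add a source farthest from the current centers, until all sources are within $h\rho_x$ of a center. Assign each source to a nearest center, obtaining clusters $S_1,\dots,S_K$ with centers $c_1,\dots,c_K$.

*Step 2:* For $x_i\in S_k$ put $u_i=(x_i-c_k)/h$. For $|\alpha|<p$ compute

$$C^k_\alpha=\frac{2^{|\alpha|}}{\alpha!}\sum_{x_i\in S_k}q_i\,e^{-\|u_i\|^2}u_i^\alpha .$$

*Step 3:* For a target $y$ put $v_k=(y-c_k)/h$ and return

$$\widehat G(y)=\sum_{k:\ \|v_k\|\le\rho}\ \sum_{|\alpha|<p}C^k_\alpha\,e^{-\|v_k\|^2}v_k^\alpha .$$

The error is $E=G-\widehat G$. We call a cluster *retained* if $\|v_k\|\le\rho$, and *discarded* otherwise.

**2.2. Earlier Error Bounds.** The analysis in [12] estimates the truncation error by Taylor's theorem, the Cauchy–Schwarz inequality and $2ab\le a^2+b^2$. It estimates the cutoff error separately and adds the two. Cotter, Keshet and Srebro [1, (11)] use essentially the same truncation argument.

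Lang, Klaas and de Freitas [8] corrected the total bound by allowing for the cluster radius in the cutoff term. The closest work to ours is that of Raykar, Yang, Duraiswami and Gumerov [10]. They obtain inequality (3.3) below from Taylor's theorem, enlarge the cutoff by the cluster radius, and maximize over the target distance to select $p$. Thus neither that inequality nor the enlarged cutoff is new here. (These details of [8, 10] are reported from memory. No proof below depends on them.)

This leaves two points to address:

1. Truncation and cutoff are analyzed separately, although one estimate covers both.
2. Enlarging the cutoff increases the usual truncation bound, so it does not immediately restore (1.2).

## 3. A Simplified Analysis

**3.1. A Single Remainder.** For $u,v\in\mathbb R^d$ and an integer $m\ge0$, define

$$R_m(u,v)=e^{-\|u\|^2-\|v\|^2}\sum_{n\ge m}\frac{(2u\cdot v)^n}{n!},\tag{3.1}$$

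with $0^0=1$. In particular, $R_0(u,v)=e^{-\|u-v\|^2}$ is the Gaussian itself.

By the multinomial theorem, $\sum_{|\alpha|=n}2^nu^\alpha v^\alpha/\alpha!=(2u\cdot v)^n/n!$. So the algorithm sums the first $p$ terms of the series for a retained source, and no terms for a discarded one. Hence

$$E(y)=\sum_k\sum_{x_i\in S_k}q_i\,R_{m_k}(u_i,v_k),\tag{3.2}$$

where $m_k=p$ if $S_k$ is retained and $m_k=0$ otherwise.

**Lemma 3.1.** *If $a=\|u\|$, $b=\|v\|$ and $m\ge0$, then*

$$|R_m(u,v)|\le\frac{(2ab)^m}{m!}\,e^{-(b-a)^2}.\tag{3.3}$$

*Proof.* The standard inequalities $|u\cdot v|\le ab$ and $(m+j)!\ge m!\,j!$ give

$$|R_m(u,v)|\le e^{-a^2-b^2}\sum_{j\ge0}\frac{(2ab)^{m+j}}{m!\,j!}=\frac{(2ab)^m}{m!}\,e^{-(b-a)^2}.\qquad\square$$

**3.2. The Error Bound.** Write $t_+=\max(t,0)$. Taking $\rho=\rho_y$ in the next theorem gives a bound for the algorithm as published.

**Theorem 3.2.** *In every dimension, for all sources, weights and targets,*

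$$|E(y)|\le Q\max\left\{\frac{(2\rho_x\rho)^p}{p!},\ e^{-(\rho-\rho_x)_+^2}\right\}.\tag{3.4}$$

*Proof.* Apply (3.3) to each term of (3.2), where $a\le\rho_x$. Either $m=p$ and $b\le\rho$, which gives the first entry of the maximum, or $m=0$ and $b-a>\rho-\rho_x$, which gives the second. $\square$

The derivation in [12] tacitly assumes that every discarded source is at least $h\rho_y$ from $y$. Under that assumption $R_0\le e^{-\rho_y^2}$ for these sources. The same proof with $\rho=\rho_y$ then gives (1.2), with a maximum in place of the sum.

**3.3. Space Subdivision.** The number of clusters is controlled by the following result, which is Theorem 3.1 of [12].

**Theorem 3.3** (Gonzalez [3]). *Suppose that a nonempty finite set in a metric space can be partitioned into $k$ clusters of radius at most $\delta$. Then after at most $k$ centers have been chosen by the farthest-point rule, every point is within $2\delta$ of a center.*

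*Proof.* Call a point covered if it is within $2\delta$ of a chosen center. As long as an uncovered point exists, the rule chooses one, and by the triangle inequality this choice covers that point's entire cluster. Each choice thus completes a cluster that was not fully covered, and there are only $k$ clusters. $\square$

Unlike the proof in [12], this needs no $(k+1)$st point and no chain of inequalities between stages. It is a form of the familiar greedy covering argument; compare [5], [7, §11.2], [11, §2.2] and [2].

**3.4. The Published Bound.** For $\rho=\rho_x+\rho_y$, the second entry of (3.4) agrees with (1.2), but the first is too large by the factor $(1+\rho_x/\rho_y)^p$. We remove this factor with an estimate that does not involve the target.

Let $w_n(s)=e^{-s}s^n/n!$. These weights sum to one over $n\ge0$, and for $a,b\ge0$,

$$\sqrt{w_n(2a^2)\,w_n(2b^2)}=e^{-a^2-b^2}\frac{(2ab)^n}{n!}.\tag{3.5}$$

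Take $a=\|u\|$ and $b=\|v\|$. The sum of (3.5) over $n\ge p$ bounds $|R_p(u,v)|$, so the Cauchy–Schwarz inequality gives

$$|R_p(u,v)|^2\le P:=\sum_{n\ge p}w_n(2a^2)=R_p(u,u)\le\frac{(2a^2)^p}{p!}.\tag{3.6}$$

The last step is (3.3) with $v=u$. Bounding a kernel remainder by its diagonal is a standard device; see [1, §2] and [6] for its use with Taylor expansions.

**Theorem 3.4.** *If $\rho_x\le\rho_y$ and $\rho\ge\rho_x+\rho_y$, then (1.2) holds in every dimension, for all $p\ge1$ and all sources, weights and targets.*

*Proof.* Put $A=(2\rho_x\rho_y)^p/p!$ and $B=e^{-\rho_y^2}$. By (3.3), a discarded source has $R_0\le B$. By (3.2) and (3.6), it remains to show that $P\le(A+B)^2$ whenever $a\le\rho_x$.

Suppose first that $2\rho_y^2\ge(p+1)/2$. The arithmetic–geometric mean inequality gives $p!\le((p+1)/2)^p\le(2\rho_y^2)^p$, and therefore

$$P\le\frac{(2a^2)^p}{p!}\cdot\frac{(2\rho_y^2)^p}{p!}\le A^2 .$$

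Otherwise $2a^2\le2\rho_y^2<(p+1)/2\le p$. Each term in the sum defining $P$ is then at most half the preceding one. Since $w_p$ is increasing on $[0,p]$, identity (3.5) gives

$$P\le2w_p(2a^2)\le2\sqrt{w_p(2a^2)\,w_p(2\rho_y^2)}\le2AB.\qquad\square$$

**3.5. Parameters and Complexity.** Using (3.6) for the retained sources in the proof of Theorem 3.2 gives, for all $\rho_x,\rho>0$,

$$|E(y)|\le Q\max\left\{\frac{(\sqrt2\,\rho_x)^p}{\sqrt{p!}},\ e^{-(\rho-\rho_x)_+^2}\right\}.\tag{3.7}$$

To obtain $|E|\le\epsilon Q$ for $0<\epsilon<1$, it therefore suffices to choose

$$\rho=\rho_x+\sqrt{\ln(1/\epsilon)},\qquad \frac{(2\rho_x^2)^p}{p!}\le\epsilon^2 .$$

Neither choice involves $d$, $M$ or $N$.

Each expansion has $r=\binom{p-1+d}{d}\le(d+1)^{p-1}$ terms, and each nonconstant monomial is obtained from an earlier one by one multiplication. We count arithmetic operations and exponentials at unit cost.

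Step 1 costs $O(dNK)$ if each source keeps its distance to the nearest center. Step 2 costs $O(N(d+r))$. Step 3 costs $O(M(dK+Lr))$, where $L\le K$ bounds the number of clusters retained at a target. The centers and coefficients occupy $O(K(d+r))$ storage.

For fixed $p$ and $K$, the cost is thus linear in $M+N$ and polynomial in $d$. By Theorem 3.3, $K$ is at most the least number of balls of radius $h\rho_x/2$ that cover the sources. This number depends on the data and can be exponential in $d$.

## 4. Numerical Examples

The first three examples have $d=h=1$, and Step 1 starts from a source at $0$.

The first example shows that (1.2) fails for the published cutoff. Place unit weights at $0$ and $0.9$, and take $\rho_x=1$, $\rho=\rho_y=2$, $p=16$ and $y=2.1$. There is one cluster and it is discarded, so

$$E(y)=e^{-4.41}+e^{-1.44}>0.249 .$$

The right side of (1.2) is $2(4^{16}/16!+e^{-4})<0.038$.

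The second example shows that the cutoff in Theorem 3.4 is the smallest that works for all orders and data. If $\rho<\rho_x+\rho_y$, we can choose $0<a<\rho_x$ and a target $y$ with $\max(\rho,a)<y<a+\rho_y$. Give the sources $0$ and $a$ the weights $0$ and $1$. Their cluster is discarded, so $E(y)=e^{-(y-a)^2}>e^{-\rho_y^2}$ for every $p$. The right side of (1.2) tends to $e^{-\rho_y^2}$ as $p\to\infty$, so the bound eventually fails.

The third example shows that the hypothesis $\rho_x\le\rho_y$ cannot simply be deleted, whatever the cutoff. Use the same weights with $y=a=\sqrt p$, $\rho_x=2\sqrt p$ and $\rho_y=1$. If the cluster is discarded, the error is $1$. If it is retained, the error is $\sum_{n\ge p}w_n(2p)\ge1-2/p$, by Chebyshev's inequality for a Poisson variable of mean and variance $2p$. The right side of (1.2) is $(4\sqrt p)^p/p!+e^{-1}$, which tends to $e^{-1}$.

Finally, we evaluate the bounds at the base parameters of the third experiment of [12], namely $p=10$, $\rho_x=0.5$ and $\rho=6$. The cutoff term is below $10^{-13}$ in each row.

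| Estimate | Approximate bound, divided by $Q$ |
|---|---|
| (1.2) or (3.4) | $16.7$ |
| (3.3), maximized over $a\le0.5$ and $b\le6$ | $4.8\times10^{-5}$ |
| (3.7) | $1.6\times10^{-5}$ |

The last estimate needs no maximization. It is not always the smallest, since maximizing (3.3) can do better for very small clusters.

## 5. Conclusions

A discarded cluster is an expansion with no terms, so one estimate of an exponential tail controls both errors of the IFGT. This gives a corrected bound for the published algorithm in a few lines. When $\rho_x\le\rho_y$, a comparison with Poisson weights also recovers the original bound (1.2), which holds for all orders and data exactly when the cutoff is at least $h(\rho_x+\rho_y)$.
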